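# A Short Proof That Output Clipping Removes the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreisler, Carmon and Hinder showed that a learner who may clip the output of its model attains the optimal sample complexity of stochastic convex optimization while knowing neither the Lipschitz constant nor the distance to the optimum. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The proof compares the algorithm with one point on the segment between two regularized minimizers. This yields a negative term proportional to the search radius, which pays for both the optimization error and the cost of clipping. We also shorten the analysis of their computationally efficient method.

## 1 Introduction

We consider learning problems in which a loss $h$ is applied to the prediction of a model $m$:

$$
\operatorname*{minimize}_{x\in\mathcal X}\ F(x),\qquad F(x):=\mathbb E_{s\sim\mathcal P}\,h(m(x;s);s). \tag{1}
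$$

Suppose the problem is convex, and that the Lipschitz constant $L_\star$ and the distance $D_\star$ to a minimizer are known. Then $N$ samples give an optimality gap of order $L_\star D_\star\sqrt{\ln(1/\delta)/N}$ with probability $1-\delta$. When both parameters are highly uncertain, no method that returns a point of $\mathcal X$ can match this rate [4]. Kreisler, Carmon and Hinder [7, Theorem 1] recover it by returning a point together with a threshold at which the model's predictions are clipped.

Their method chooses a radius $R$ from the data and optimizes over the ball of that radius. The difficulty is that $R$ can be far larger than $D_\star$, while the optimization error and the cost of clipping both grow with $R$.

### Our contributions

We resolve this difficulty with one inequality (Lemma 1). Let $G$ be the objective conditioned on typical samples, and let $\lambda$ be the method's regularization weight. With high probability, the ball contains a point $y$ with

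$$
G(y)\le G(x_\star)+2\lambda D_\star-\lambda R/60 .
$$

This holds whether $R$ is small or large, and the last term absorbs every error proportional to $R$.

The original proof imports a localization lemma from [8]. It then uses an intermediate-value property of the regularization path to find a minimizer of norm exactly $R$, with a separate case when the path is too short. It splits again according to whether $R\le 66D_\star$, and carries both branches through the optimization and clipping estimates. Our proof needs neither the path nor these case distinctions, and it obtains the localization from a single chain of inequalities. Beyond the theorem's own assumptions, it cites only Hoeffding's inequality.

We include two supplements, neither of which is needed to recover the original theorem. First, the regularized problem solved by the method may have no minimizer, a possibility not treated in [7]. We show that returning the initial point then suffices. Second, we give a direct proof of the model selection guarantee [7, Proposition 1] behind the computationally efficient method.

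### Paper outline

Section 2 reviews earlier work and Section 3 sets up notation. Section 4 states and proves the main theorem. Section 5 treats model selection. The appendices list standard inequalities and prove the two supplements.

## 2 Related Work

**Parameter-free methods and lower bounds.** Adaptation to an unknown distance was developed in online learning [5, 11] and later for stochastic gradient methods [3]. Carmon and Hinder [4], Attia and Koren [1], and Khaled and Jin [6] proved that uncertainty in both parameters is costly. The rate in Theorem 1 is optimal in the Euclidean case even with known parameters [4], and remains so when clipping is allowed [7].

**Norm regularization.** Lawrence et al. [8] proposed choosing the radius by norm-regularized empirical risk minimization. Using first-order optimality and gradient concentration, their Lemma 2 bounds this radius on both sides in terms of two population minimizers. Inequality (4) below is a version of their result, which we prove in full. Our contribution is the interpolation that follows it and the resulting treatment of clipping. The interpolation expresses the classical fact that the optimal value over a ball is convex in the radius. See van de Geer and Wainwright [12] for a related use of convexity in regularized estimation.

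**Output clipping.** Both algorithms studied here are due to Kreisler et al. [7], as is the division of the clipped risk into typical and rare samples. Selection by an upper confidence bound follows [8], and the union bound over thresholds in Appendix C follows [7]. Our treatment of truncation at an order statistic is in the style of trimmed-mean analyses such as [9].

## 3 Notation

The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex, with an arbitrary norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We translate it so that the initial point is $0\in\mathcal X$. Predictions lie in a closed convex set $\mathcal Y$ with norm $\|\cdot\|_\beta$. The maps $m(\cdot;s)$ and $h(\cdot;s)$ are differentiable, and $h(\cdot;s)$ is $1$-Lipschitz. All functions and selections are taken to be measurable.

Write $f(x;s):=h(m(x;s);s)$, and let $F^{\mathcal Q}(x):=\mathbb E_{s\sim\mathcal Q}f(x;s)$ for a distribution $\mathcal Q$. Let $L(s)$ be the supremum over $x$ of the operator norm of $\nabla m(x;s)$. Both $m(\cdot;s)$ and $f(\cdot;s)$ are then $L(s)$-Lipschitz. Put $L_\star:=\sup_sL(s)$. We assume that $F$ has a minimizer, let $x_\star$ be one of least norm, and put $D_\star:=\|x_\star\|$.

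Let $Z_x(s):=\|m(x;s)-m(0;s)\|_\beta$. The model clipped at $c\ge0$ predicts $m(x;s)$ if $Z_x(s)\le c$. Otherwise it predicts an arbitrary point of $\mathcal Y$ within distance $c$ of $m(0;s)$. Its loss is $f_c(x;s)$ and its risk is $F_c(x):=\mathbb E_{s\sim\mathcal P}f_c(x;s)$. We use only two properties of clipping:

$$
f_c(x;s)=f(x;s)\ \text{ if }Z_x(s)\le c,
\qquad
|f_c(x;s)-f(0;s)|\le\min\{Z_x(s),c\}. \tag{2}
$$

## 4 A short proof of the optimal sample complexity

Fix $\delta\in(0,1/5)$, a sample size $N$ and constants $\phi,\psi\ge1$, and set

$$
\varepsilon:=\phi\sqrt{\ln(\psi/\delta)/N}.
$$

The following method is Algorithm 2 of [7]. It uses at most $6N$ samples and calls a base optimizer $\mathbf A$.

> **Algorithm 1.**
> 1. If $N\le7$ or $\ln(1/\delta)>N/(2e)$, return $(0,0)$.
> 2. Draw $N$ samples and let $\hat L$ be their largest value of $L(s)$. Set $\lambda:=594\,\varepsilon\hat L$.
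> 3. Draw $5N$ new samples and keep those with $L(s)\le\hat L$. Declare failure if fewer than $2N$ are kept.
> 4. Let $\bar G$ be the average of $f(\cdot;s)$ over the first $N$ kept samples. Choose a minimizer $\hat x$ of $\bar G+\lambda\|\cdot\|$ over $\mathcal X$, and set $R:=3\|\hat x\|$.
> 5. Run $\mathbf A(\hat L,R)$ on the next $N$ kept samples to obtain $x$. Return $(x,c)$ with $c:=\hat L\|x\|$.

If step 4 has no minimizer, the original algorithm is undefined. We let it return $(0,0)$ in that case.

We make the two assumptions of [7]. In both, $\mathcal Q$ is any distribution under which $f(\cdot;s)$ is almost surely $L$-Lipschitz, and $s_1,\dots,s_N$ are independent draws from $\mathcal Q$.

**Assumption 1.** For $L>0$ and $R\ge0$, the output $x\in\mathcal X$ of $\mathbf A(L,R)$ on these samples almost surely has $\|x\|\le R$. With probability at least $1-\delta$,

$$
F^{\mathcal Q}(x)\le\min_{y\in\mathcal X,\ \|y\|\le R}F^{\mathcal Q}(y)+\varepsilon LR .
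$$

**Assumption 2.** For $L\ge 0$ and each fixed $z\in\mathcal X$, with probability at least $1-\delta$,

$$
\Big\|\nabla F^{\mathcal Q}(z)-\frac1N\sum_{i=1}^N\nabla f(z;s_i)\Big\|_*\le297\,\varepsilon L .
$$

As noted in [7], both hold with $\phi=O(1)$ for the Euclidean norm (with $\psi=1$) and for the $\ell_1$ norm (with $\psi=d$).

**Theorem 1** ([7, Theorem 1]). *Suppose that every $f(\cdot;s)$ is convex, that $L_\star<\infty$, and that Assumptions 1 and 2 hold. With probability at least $1-5\delta$, Algorithm 1 returns a pair $(x,c)$ satisfying*

$$
F_c(x)-F(x_\star)\le1189\,\phi\,L_\star D_\star\sqrt{\frac{\ln(\psi/\delta)}{N}} .
$$

**Proof outline.** Lemma 1 provides a gain of $\lambda R/60>9\varepsilon\hat LR$. The base optimizer loses $\varepsilon\hat LR$. By Lemma 2, the samples with $L(s)>\hat L$ have mass at most $\varepsilon$, so clipping limits their contribution to $\varepsilon(\hat LR+L_\star D_\star)$. Adding these terms removes $R$ from the bound.

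### 4.1 The radius pays for itself

**Lemma 1.** *Let $G$ and $\bar G$ be convex differentiable functions on $\mathcal X$, with $G$ fixed and $\bar G$ random. Let $\lambda>0$, and suppose that each fixed $z\in\mathcal X$ satisfies*

$$
\|\nabla\bar G(z)-\nabla G(z)\|_*\le\lambda/2 \tag{3}
$$

*with probability at least $1-\delta$. Fix $u\in\mathcal X$. With probability at least $1-2\delta$, if $\hat x$ minimizes $\bar G+\lambda\|\cdot\|$ over $\mathcal X$ and $R=3\|\hat x\|$, then some $y\in\mathcal X$ has*

$$
\|y\|\le R\qquad\text{and}\qquad G(y)+\lambda R/60\le G(u)+2\lambda\|u\| .
$$

*Proof.* We may assume that $\mathcal X$ is compact. Indeed, the compact case applied to $\mathcal X\cap\{\|x\|\le M\}$, for $M\ge\|u\|$, bounds by $2\delta$ the probability of a violation with $\|\hat x\|\le M$. These events increase with $M$, so we can let $M\to\infty$.

For $\theta>0$, fix a minimizer $z$ of $G+\theta\|\cdot\|$. By optimality of $z$ and convexity of the norm,

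$$
G(z+t(\hat x-z))-G(z)\ge t\theta(\|z\|-\|\hat x\|)\qquad\text{for }t\in(0,1].
$$

Hence $\langle\nabla G(z),\hat x-z\rangle\ge\theta(\|z\|-\|\hat x\|)$. If (3) holds at $z$, then optimality of $\hat x$ and convexity of $\bar G$ give

$$
\begin{aligned}
\lambda(\|z\|-\|\hat x\|)
&\ge\bar G(\hat x)-\bar G(z)
\ge\langle\nabla\bar G(z),\hat x-z\rangle\\
&\ge\theta(\|z\|-\|\hat x\|)-\tfrac\lambda2(\|z\|+\|\hat x\|).
\end{aligned}
$$

Let $a$ and $b$ be the minimizers for $\theta=2\lambda$ and $\theta=\lambda/4$, respectively. They are not random, so (3) holds at both with probability at least $1-2\delta$. The last display then rearranges to $\|a\|\le3\|\hat x\|$ and $\|\hat x\|\le5\|b\|$. That is,

$$
\|a\|\le R\le15\|b\|. \tag{4}
$$

Choose $t\in[0,1]$ with $R=(1-t)\|a\|+15t\|b\|$, and set $y:=(1-t)a+tb$. Then $\|y\|\le R$, and convexity of $G$ gives

$$
G(y)+\frac{\lambda R}{60}
\le(1-t)\big(G(a)+2\lambda\|a\|\big)+t\Big(G(b)+\frac\lambda4\|b\|\Big).
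$$

By the definitions of $a$ and $b$, each of the two regularized values on the right is at most $G(u)+2\lambda\|u\|$. ∎

### 4.2 Little mass lies above the largest samples

Theorem 1 uses the following standard observation with $n=1$.

**Lemma 2.** *Let $Z,Z_1,\dots,Z_N$ be i.i.d. real random variables, let $Z_{(n)}$ be the $n$-th largest of $Z_1,\dots,Z_N$, and put $T(c):=\mathbb P(Z>c)$. For $q\in(0,1)$,*

$$
\mathbb P\big(T(Z_{(n)})>q\big)\le\mathbb P\big(\mathrm{Bin}(N,q)<n\big).
$$

*Proof.* The number $\zeta:=\min\{c:T(c)\le q\}$ satisfies $\mathbb P(Z\ge\zeta)\ge q$. If $T(Z_{(n)})>q$, then fewer than $n$ of the $Z_i$ are at least $\zeta$. ∎

### 4.3 Proof of Theorem 1

If step 1 returns, then $\ln(1/\delta)>N/(2e)$; for $N\le7$ this follows from $\delta<1/5$. Thus $\varepsilon>1/3$, and $F(0)-F(x_\star)\le L_\star D_\star\le3\varepsilon L_\star D_\star$.

Otherwise, put $q:=2\ln(1/\delta)/N$. Then $q\le1/e$ and $q\le2\varepsilon^2$. Multiplying these bounds shows that $q\le\varepsilon$.

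**Sampling.** Let $p:=\mathbb P_{s\sim\mathcal P}(L(s)>\hat L)$. By Lemma 2, $p\le q$ except with probability $(1-q)^N\le\delta^2$. Given such an $\hat L$, the number of kept samples is binomial with $5N$ trials and mean at least $3N$. By Hoeffding's inequality, it is below $2N$ with probability at most $e^{-2N/5}\le e^{-qN}=\delta^2$.

Condition on $\hat L$ and on which draws are kept, and assume that neither bad event occurred. The kept samples are then i.i.d. from $\mathcal Q:=\mathcal P(\,\cdot\mid L(s)\le\hat L)$. Let $G:=F^{\mathcal Q}$.

**Optimization.** Since $297\varepsilon\hat L=\lambda/2$, Assumption 2 gives (3). The samples passed to $\mathbf A$ are independent of those that determine $R$. We can therefore combine Assumption 1 with Lemma 1 for $u=x_\star$. Outside an event of probability $3\delta$, any run that reaches step 5 has $c\le\hat LR$ and

$$
G(x)-G(x_\star)\le2\lambda D_\star-\frac{\lambda R}{60}+\varepsilon\hat LR
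\le2\lambda D_\star-8\varepsilon\hat LR. \tag{5}
$$

(If $\hat L=0$, these conclusions are immediate, because $c=0$ and $G$ is constant.)

**Clipping.** If $L(s)\le\hat L$, then $Z_x(s)\le c$, so $f_c(x;s)=f(x;s)$. For all other $s$, property (2) gives

$$
f_c(x;s)\le f(0;s)+c\le f(x_\star;s)+L_\star D_\star+\hat LR .
$$

We average over $s$ and use (5). Since $p\le\varepsilon\le8(1-p)\varepsilon$, the total coefficient of $\hat LR$ is nonpositive, and

$$
\begin{aligned}
F_c(x)-F(x_\star)
&\le(1-p)\big(2\lambda D_\star-8\varepsilon\hat LR\big)+p\big(L_\star D_\star+\hat LR\big)\\
&\le(2\lambda+pL_\star)D_\star
\le1189\,\varepsilon L_\star D_\star .
\end{aligned}
$$

The excluded events have total probability at most $2\delta^2+3\delta\le4\delta$. This proves the theorem for all runs on which the algorithm of [7] is defined. Appendix B spends the remaining $\delta$ on the runs in which step 4 has no minimizer. ∎

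**Remark.** This argument never uses the optimality of $x_\star$. For any fixed $u\in\mathcal X$, outside an event of probability $4\delta$, an output of step 5 satisfies

$$
F_c(x)-F(u)\le\Big(1188\,\varepsilon\hat L+\frac{2L_\star\ln(1/\delta)}N\Big)\|u\|.
$$

The worst-case Lipschitz constant thus enters only the term of order $1/N$.

## 5 A direct analysis of the computationally efficient method

The second method of [7] selects among candidates $x_1,\dots,x_K\in\mathcal X$ and $x_0=0$, using validation samples $s_1,\dots,s_N$ drawn i.i.d. from $\mathcal P$. Its analysis needs no convexity and allows heavy tails. Given an input $\ell>0$, define

$$
\bar L:=\max\Big\{\ell,\ \sup_{x\in\mathcal X}\big(\mathbb E\|\nabla m(x;s)\|_{\mathrm{op}}^2\big)^{1/2}\Big\}.
$$

We write $\ln_+(t):=\ln(e+t)$. The procedure below is Algorithm 1 of [7], with its selection subroutine written out.

> **Algorithm 2.** Set $n:=\lceil4\ln(4/\delta)\rceil$.
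> 1. For each $x_g\ne0$, round $Z_{x_g}(s_1),\dots,Z_{x_g}(s_N)$ up to the grid $\{2^k\ell\|x_g\|:k=0,1,\dots\}$. List the pairs $(x_g,c)$ in which $c$ is one of the $n$ largest rounded values.
> 2. For a pair with $c=2^k\ell\|x_g\|$, let $\hat\mu$ and $v$ be the sample mean and unbiased sample variance of $f_c(x_g;s_i)-f(0;s_i)$. Set
> $$\Lambda:=\ln\frac{16K(k+1)^2}{\delta},\qquad\tau:=\sqrt{\frac{2v\Lambda}N}+\frac{14c\Lambda}{3(N-1)}.$$
> 3. Add $(0,0)$ to the list, with $\hat\mu=\tau=0$. Return a listed pair that minimizes $\hat\mu+\tau$.

**Proposition 1** ([7, Proposition 1]). *Let $\delta\in(0,1)$, $N\ge4\ln(4/\delta)$ and $\bar L<\infty$. Suppose that the candidates are independent of the validation samples, and put $\tilde a:=K\ln_+(\sqrt N\,\bar L/\ell)$. For a universal constant $C$, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*

$$
F_c(x)\le\min_{0\le g\le K}\bigg[F(x_g)+C\bar L\|x_g\|\sqrt{\frac{\ln_+(\tilde a/\delta)\,\ln_+(\tilde a)}N}\bigg].
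$$

**Proof outline (full proof in Appendix C).** The original argument inserts an artificial pair into the list, inflates its confidence width, and shows that the insertion can be ignored. We instead compare with a pair that is already listed, whose threshold is the $n$-th largest rounded value. Lemma 2 bounds its clipping bias. One bound on a sum of truncated squares controls both its threshold and its sample variance.

The computational rate in [7, Corollary 1] follows by applying Proposition 1 to a grid of clipped SGD runs. That deduction is unchanged.

## Appendix A: Well-known results

Theorem 1 uses only the first of these inequalities. The other two are used in Appendix C.

**Hoeffding's inequality** [2]. If $B$ is binomial with $M$ trials and $t\ge0$, then $\mathbb P(B\le\mathbb EB-t)\le e^{-2t^2/M}$.

**Chernoff's bound** [2]. If $B$ is binomial, then $\mathbb P(B\le\mathbb EB/2)\le e^{-\mathbb EB/8}$.

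**The empirical Bernstein inequality** ([10, Theorem 4], rescaled and applied to both tails). Consider $N\ge2$ i.i.d. variables in $[-c,c]$ with mean $\mu$, sample mean $\hat\mu$ and unbiased sample variance $v$. For $\eta\in(0,1)$, with probability at least $1-\eta$,

$$
|\mu-\hat\mu|\le\sqrt{\frac{2v\ln(4/\eta)}N}+\frac{14c\ln(4/\eta)}{3(N-1)} .
$$

## Appendix B: When the regularized problem has no minimizer

This case can occur even though $F$ has a minimizer. Take $\mathcal X=\mathbb R$ and $h(y;s)=y$. Let $m(x;s)=(2/\eta)\sqrt{1+x^2}$ with probability $\eta\ll1/N$, and let $m(x;s)=-x$ otherwise. Then $F$ is coercive. However, step 4 usually faces the objective $-x+\lambda|x|$, which is unbounded below once $594\varepsilon<1$.

We show that returning $(0,0)$ meets the bound of Theorem 1. Keep the notation and conditioning of Section 4.3. For every $w\in\mathcal X$,

$$
0\le F(w)-F(x_\star)\le(1-p)\big(G(w)-G(x_\star)\big)+pL_\star\|w-x_\star\|.
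$$

Since $p/(1-p)\le2q\le4\varepsilon^2$, taking directional derivatives at $x_\star$ gives

$$
\langle\nabla G(x_\star),w-x_\star\rangle\ge-4\varepsilon^2L_\star\|w-x_\star\|.
$$

Except with probability $\delta$, inequality (3) holds at $x_\star$. Convexity of $\bar G$ then yields

$$
\bar G(w)\ge\bar G(x_\star)-\big(4\varepsilon^2L_\star+\lambda/2\big)\|w-x_\star\|\qquad\text{for all }w\in\mathcal X .
$$

If $\lambda>8\varepsilon^2L_\star$, then $\bar G+\lambda\|\cdot\|$ is coercive and has a minimizer. The absence of a minimizer therefore forces $\lambda\le8\varepsilon^2L_\star$, and hence $\hat L\le\varepsilon L_\star$. In that case,

$$
F(0)-F(x_\star)\le D_\star\,\mathbb E\,L(s)\le(\hat L+pL_\star)D_\star\le2\varepsilon L_\star D_\star .\qquad∎
$$

## Appendix C: Proof of Proposition 1

Condition on the candidates, and note that $N\ge n\ge2$. Apply the empirical Bernstein inequality to every nonzero candidate and every grid level $k\ge0$, with $\eta=\delta/(4K(k+1)^2)$. These probabilities sum to less than $\delta/2$. Outside the exceptional event, every listed pair has $|F_c(x_g)-F(0)-\hat\mu|\le\tau$. The output $(x,c)$ minimizes $\hat\mu+\tau$, so

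$$
F_c(x)\le F_{c'}(x_g)+2\tau(x_g,c')\qquad\text{for every listed pair }(x_g,c'). \tag{6}
$$

Fix $g$ attaining the minimum in the proposition. This choice does not depend on the validation samples. If $x_g=0$, apply (6) to $(0,0)$. Otherwise, put $\sigma:=\bar L\|x_g\|$, $Z:=Z_{x_g}(s)$ and $Z_i:=Z_{x_g}(s_i)$. Since

$$
Z\le\|x_g\|\int_0^1\|\nabla m(tx_g;s)\|_{\mathrm{op}}\,dt,
$$

Jensen's inequality gives $\mathbb EZ^2\le\sigma^2$. Let $c'=2^k\ell\|x_g\|$ be the rounded value of $Z_{(n)}$. The pair $(x_g,c')$ is listed whether or not step 1 counts repeated values.

**Bias.** By Lemma 2 and Chernoff's bound, $\mathbb P_s(Z>c')\le2n/N$ except with probability $e^{-n/4}\le\delta/4$. (This is trivial if $2n\ge N$.) By (2) and the Cauchy–Schwarz inequality,

$$
F_{c'}(x_g)-F(x_g)\le2\,\mathbb E_s\big[Z\mathbf 1\{Z>c'\}\big]\le2\sigma\sqrt{2n/N}. \tag{7}
$$

**Width.** Let $B:=2\sigma\sqrt{N/n}$ and $W_i:=\min\{Z_i^2/B^2,1\}$, so that $\sum_i\mathbb EW_i\le n/4$. Since $e^w\le1+(e-1)w$ on $[0,1]$, Markov's inequality gives

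$$
\mathbb P\Big(\sum_iW_i\ge n\Big)\le e^{(e-1)n/4-n}\le e^{-n/4}\le\delta/4 .
$$

Suppose that $\sum_iW_i<n$. Then $Z_{(n)}<B$. Because also $\ell\|x_g\|\le B$, rounding gives $c'\le2B$. By (2),

$$
v\le\frac1{N-1}\sum_i\min\{Z_i,2B\}^2\le\frac{4B^2n}{N-1}\le32\sigma^2 .
$$

Substituting these bounds on $c'$ and $v$ yields

$$
\tau(x_g,c')=O\Big(\sigma\sqrt{\Lambda/N}\,\big(1+\sqrt{\Lambda/n}\big)\Big). \tag{8}
$$

Finally, $c'\le2B$ implies $2^k\le4\sqrt N\,\bar L/\ell$. Thus both $\Lambda$ and $n$ are $O(\ln_+(\tilde a/\delta))$. Since $n\ge\max\{1,\ln(1/\delta)\}$, we also have $\Lambda/n=O(\ln_+\tilde a)$. Inserting (7) and (8) into (6) proves the bound, with total failure probability at most $\delta/2+\delta/4+\delta/4=\delta$. ∎
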